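\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sW}{\mathcal{W}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf Stability of Controlled Stochastic Nonlinear Systems under Information Constraints: A Short Proof of a Corrected Splitting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much capacity a noiseless channel needs if it is to stabilize a nonlinear system with additive control, i.i.d.\ noise and an initial state of bounded density. Garcia, Kawan and Y\"uksel stated that, under asymptotic ergodicity, the capacity is at least the averaged log-modulus of any principal minor of the Jacobian that is bounded away from zero. We show that this is false without a further hypothesis. Their argument uses an injectivity property and a volume growth property of the selected coordinates, and the bound can fail if either is missing. Assuming these two properties, we prove the bound by one change of variables and one union bound. Both properties are automatic when the selected coordinates do not enter the dynamics of the others, as in the original examples. The proof uses no stabilization entropy, partitions or ergodic theorem, and requires only asymptotic mean stationarity.
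\end{abstract}

\section{INTRODUCTION}

A controller that receives finitely many bits per time step can counteract only a limited amount of expansion. We quantify this for the system
\begin{equation}\label{sys}
x_{t+1}=f(x_t,w_t)+Bu_t,
\end{equation}
with state $x_t\in\R^N$, control $u_t\in\R^{N'}$, a matrix $B\in\R^{N\times N'}$, and i.i.d.\ noise $w_t$ of law $\nu$. At time $t$, an encoder sends a symbol $q_t\in\{1,\dots,M\}$, which is a Borel function of $x_0,\dots,x_t$. The controller then computes $u_t$ as a function of $q_0,\dots,q_t$. These functions form a \emph{policy}, and $C:=\log M$ is the capacity of the channel.

Garcia, Kawan and Y\"uksel \cite[Theorem~2]{split} stated a lower bound on $C$ in terms of the expansion of a chosen group of coordinates. Our aim is a simple proof of that bound. The statement cannot be proved exactly as printed, because it admits the counterexamples given below. We therefore make explicit the two properties that the original argument takes for granted, and prove the bound under them. Two of the original hypotheses, ergodicity and a condition on conditional densities, turn out to be unnecessary.

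\subsection{Notation}

Logarithms are to base $2$, $m$ is Lebesgue measure on $\R^N$, and $[1;N]=\{1,\dots,N\}$. For a non-empty $p\subseteq[1;N]$, we write $x^p$ for the vector of coordinates $x^i$ with $i\in p$. We put $f_w:=f(\cdot,w)$ and
\[
J_p(x,w):=\Bigl|\det\Bigl(\frac{\partial f_w^i}{\partial x^j}(x)\Bigr)_{i,j\in p}\Bigr|,
\]
which is the quantity $|\det Df_w^p|$ of \cite{split}. Given deterministic control and noise strings $\bar u$ and $\bar w$, the solution of \eqref{sys} starting at $x$ is denoted by $\varphi(t,x,\bar u,\bar w)$.

\subsection{Asymptotic Mean Stationarity}

The state process is \emph{asymptotically mean stationary} (AMS) if the Ces\`aro averages of the laws of $(x_t,x_{t+1},\dots)$ converge, on every Borel set, to a probability measure. It is \emph{AMS ergodic} if this limit is ergodic for the shift. We write $Q$ for the one-time marginal of the limit and call it the asymptotic mean.

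We use just one consequence of the AMS property:
\begin{equation}\label{ams}
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E[h(x_t)]=\int h\,dQ
\end{equation}
for every bounded Borel $h:\R^N\to\R$. For indicators this is part of the definition, and the general case follows by uniform approximation with simple functions.

\subsection{Problem Motivation}

Under assumptions (i)--(vi), recalled in Section~\ref{sec:result}, it is asserted in \cite{split} that AMS ergodicity implies
\begin{equation}\label{bound}
\iint\log J_p(x,w)\,dQ(x)\,d\nu(w)\le C
\end{equation}
for every $p$ with $\inf J_p>0$. The next two examples satisfy all of those assumptions and violate \eqref{bound}. In both, the channel is arbitrary, $k>2^C$ is a constant, the noise is standard Gaussian, and the control is identically zero.

\begin{example}\label{ex1}
In $\R^2$, let $f_w(x)=Ax+w$, where
\[
A=\tfrac12I+kH,\qquad H=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.
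\]
Since $H^2=0$, the matrix $A$ is invertible and $A^t=2^{-t}(I+2ktH)$. Extend the noise to negative times and set
\[
x_t=\sum_{j\ge0}A^jw_{t-1-j}.
\]
This process solves \eqref{sys}. It is a shift-equivariant function of an i.i.d.\ sequence, hence stationary and ergodic. The initial state is independent of $(w_t)_{t\ge0}$ and is a nondegenerate Gaussian vector, so its density and its conditional densities are bounded. But $J_{\{1\}}\equiv k+\frac12>2^C$, so \eqref{bound} fails for $p=\{1\}$.

The cause is that principal minors do not multiply along trajectories. Here $\partial x_t^1/\partial x_0^1$ equals $2^{-t}(1+2kt)$, not $(k+\frac12)^t$.
\end{example}

\begin{example}\label{ex2}
For $x=(\xi,\eta,\zeta)\in\R^3$, put $r=2+\arctan\xi\in(0,4)$ and $\vartheta=k\eta(1+\xi^2)/r$. Let $f_w(x)=g(x)+w$, where
\[
g(x)=(r\cos\vartheta,\ r\sin\vartheta,\ \vartheta+\arctan\zeta).
\]
The first two entries determine $\xi$, and determine $\vartheta$ modulo $2\pi$. The third lies within $\pi/2$ of $\vartheta$, so $\vartheta$, $\eta$ and $\zeta$ are determined too. Thus $g$ is injective.

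From any state, the next value of $(\xi,\eta)$ lies in the disc of radius $5$ with probability bounded away from zero. Moreover, $g$ is bounded when $(\xi,\eta)$ is restricted to that disc. Hence all two-step transition laws dominate a fixed positive multiple of Lebesgue measure on the unit ball. By Doeblin's theorem \cite[Theorem~16.0.2]{MT}, a chain with such a minorization has a unique invariant probability measure. Started from that measure, it is therefore stationary and ergodic.

The invariant density is a mixture of translates of the Gaussian density, so it is bounded and everywhere positive. Each of its conditional densities is then bounded as well. But a computation in polar coordinates gives $J_{\{1,2\}}=r\,\partial_\xi r\,\partial_\eta\vartheta\equiv k$, so \eqref{bound} fails for $p=\{1,2\}$.

This time the minors do multiply, since $(\xi,\eta)$ evolves on its own. The cause is that this subsystem is not injective, although the whole system is.
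\end{example}

\section{Literature Review}

For linear systems, data-rate theorems identify the critical capacity as the sum of $\log|\lambda|$ over the unstable eigenvalues; see \cite{NE,TM}. For deterministic nonlinear systems, the corresponding role is played by topological feedback entropy \cite{NEMM} and invariance entropy \cite{CK}. Bounds involving only the unstable directions of a hyperbolic splitting appear in \cite{DK}. The principle behind our proof comes from this literature: a channel allows few control strings, and each string can confine only a small volume of initial states.

For stochastic nonlinear systems, Y\"uksel \cite{Y} obtained \eqref{bound} with $p=[1;N]$ by information-theoretic methods, under conditions that include sublinear growth of the differential entropy of the state. Kawan and Y\"uksel \cite{KY} introduced stabilization entropy and used volume growth to obtain a weaker bound from the AMS property alone. Garcia, Kawan and Y\"uksel proved \eqref{bound} with $p=[1;N]$ under AMS ergodicity \cite[Theorem~4.1]{GKY}, and turned to general $p$ in \cite{split}. These last two papers are the closest to ours. They partition the state and noise spaces, control the frequency of visits to each cell by the pointwise ergodic theorem, and sum volume estimates over itineraries.

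From \cite{KY,GKY,split} we keep the device of freezing the noise and counting control strings. The simplification is to group initial states by one criterion, namely whether the accumulated Jacobian exceeds a threshold, instead of by itinerary. Thresholding a sum of logarithms in this way is familiar from information-spectrum converses \cite{VH}. Confining the state at the terminal time and then using tightness of $Q$ also appears in \cite[Theorems~3.1 and~3.2]{Y}, where it yields the infimum of the log-determinant rather than its average.

\section{Result}\label{sec:result}

We retain the first five assumptions of \cite{split}.
\begin{itemize}
\item[(i)] $f:\R^N\times\sW\to\R^N$ is Borel, where $\sW$ is a standard probability space.
\item[(ii)] The $w_t$ are i.i.d.\ with law $\nu$.
\item[(iii)] Every $f_w$ is $C^1$ and injective.
\item[(iv)] $x_0$ is independent of the noise and has a density bounded by a constant $b$.
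\item[(v)] The family $\Gamma:=\{p:\inf_{x,w}J_p(x,w)>0\}$ is non-empty.
\end{itemize}
Assumption (vi) of \cite{split} asks that, for $p\in\Gamma$, the conditional law of $x_0^p$ given the other coordinates have a bounded density with positive probability. We do not need it.

Given $p$, a horizon $T\ge1$ and strings $\bar u,\bar w$ of length $T$, define a $C^1$ map $\Phi:\R^N\to\R^N$ by
\[
\Phi(x)^i:=\begin{cases}\varphi(T,x,\bar u,\bar w)^i,&i\in p,\\ x^i,&i\notin p.\end{cases}
\]
It records the final values of the selected coordinates and the initial values of the others.

\begin{definition}
A set $p\in\Gamma$ is \emph{admissible} if, for all $T$, $\bar u$ and $\bar w$:
\begin{itemize}
\item[(S1)] $\Phi$ is injective;
\item[(S2)] for every $x\in\R^N$,
\[
|\det D\Phi(x)|\ge\prod_{t=0}^{T-1}J_p\bigl(\varphi(t,x,\bar u,\bar w),\bar w_t\bigr).
\]
\end{itemize}
\end{definition}

\begin{theorem}\label{main}
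Let system \eqref{sys} satisfy (i)--(v). Suppose that a policy over a noiseless channel of capacity $C$ makes the state process AMS, with asymptotic mean $Q$. Then, for every admissible $p\in\Gamma$,
\[
\iint\log J_p(x,w)\,dQ(x)\,d\nu(w)\le C.
\]
\end{theorem}

Admissibility does not involve the policy, and can often be read off from $f$.

\begin{proposition}\label{prop}
Under (iii), a set $p\in\Gamma$ is admissible in each of the following cases.
\begin{itemize}
\item[(a)] For every $w$, the coordinates of $f_w(x)$ outside $p$ do not depend on $x^p$. This includes $p=[1;N]$.
\item[(b)] There is a partition $I_1,\dots,I_s$ of $[1;N]$ such that, for all $w$ and $j$, the vector $f_w(x)^{I_j}$ depends only on $x^{I_1},\dots,x^{I_j}$. The set $p$ is a union of blocks. For each block $I\subseteq p$, the map $x^I\mapsto f_w(x)^I$ is injective whenever $w$ and the other coordinates are fixed.
\item[(c)] $p$ is a singleton, and all entries of $Df_w(x)$ are nonnegative for all $x$ and $w$.
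\end{itemize}
\end{proposition}

\begin{remark}
Both conditions are used without justification in \cite[Section~IV-B]{split}. After equation (19) there, volumes in the selected coordinates are propagated one step at a time, as if the other coordinates had the same value at every point of the propagated set. Condition (S2) is the pointwise form of the resulting estimate. The time-$t$ map of the selected coordinates is later asserted to be injective, which is (S1).

Neither condition can be dropped, even under ergodicity and (vi). Example~\ref{ex1} satisfies (S1), and Example~\ref{ex2} satisfies (S2).
\end{remark}

\begin{remark}
Case (a) covers the applications given in \cite{split}. For its nonlinear example,
\[
f_w(x,y)=\bigl((x^3+x)(1+y^2),\ \tfrac12y+w\bigr),
\]
the choice $p=\{1\}$ yields
\[
\int\log\bigl((3x^2+1)(1+y^2)\bigr)\,dQ(x,y)\le C.
\]
For $f_w(x)=Ax+w$ with $A$ invertible, choose a basis in which $A$ is block diagonal, with one block carrying exactly the eigenvalues of modulus greater than one. Taking $p$ to be that block gives $\sum_{|\lambda|>1}\log|\lambda|\le C$, with eigenvalues counted by multiplicity.
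\end{remark}

\begin{remark}
For $p=[1;N]\in\Gamma$, admissibility is automatic, and Theorem~\ref{main} is \cite[Theorem~4.1]{GKY} with ergodicity removed. This confirms the conjecture raised in Remark~V.3 of the arXiv version of \cite{KY}.
\end{remark}

\section{Proofs}

We first show that a trajectory is unlikely to expand at a rate above $C$ while starting and ending in a given cube. The theorem then follows by taking expectations. Note that $J_p$ is Borel, since partial derivatives are pointwise limits of difference quotients.

\subsection{A Volume Estimate}

\begin{lemma}\label{lem}
Assume (i)--(v), let $p$ be admissible, and let $K=[-R,R]^N$. For any policy, any $a\in\R$ and any $T\ge1$, the event
\[
G_T:=\Bigl\{x_0\in K,\ x_T\in K,\ \sum_{t=0}^{T-1}\log J_p(x_t,w_t)>aT\Bigr\}
\]
has probability at most $b\,m(K)\,2^{(C-a)T}$.
\end{lemma}

\begin{proof}
Fix strings $\bar u,\bar w$ of length $T$. Let $V=V(\bar u,\bar w)$ be the Borel set of initial states whose trajectory under $\bar u,\bar w$ meets the three conditions defining $G_T$. Since $K$ is a cube, $\Phi(V)\subseteq K$. By (S2), and by the change of variables formula for the injective $C^1$ map $\Phi$,
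\[
2^{aT}m(V)\le\int_V|\det D\Phi|\,dm=m(\Phi(V))\le m(K).
\]

The string $(u_0,\dots,u_{T-1})$ is a function of $T$ channel symbols. It therefore lies in a fixed set $U$ with at most $2^{CT}$ elements. On $G_T$, the state $x_0$ belongs to $V(\bar u,(w_0,\dots,w_{T-1}))$ for some $\bar u\in U$. By (iv) and Fubini's theorem,
\begin{align*}
P(G_T)&\le\sum_{\bar u\in U}\int b\,m(V(\bar u,\bar w))\,d\nu^{\otimes T}(\bar w)\\
&\le b\,m(K)\,2^{(C-a)T}.
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Fix $a>C$, an integer $n\ge1$ and a cube $K=[-R,R]^N$. The function $\ell_n:=\min\{\log J_p,n\}$ is bounded, because $p\in\Gamma$. Put
\[
S_T:=\frac1T\sum_{t=0}^{T-1}\ell_n(x_t,w_t).
\]
The state $x_t$ is a function of $x_0,w_0,\dots,w_{t-1}$, so it is independent of $w_t$. Applying \eqref{ams} to $h(x)=\int\ell_n(x,w)\,d\nu(w)$ gives
\[
\lim_{T\to\infty}E[S_T]=\iint\ell_n\,dQ\,d\nu.
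\]
On the other hand, $S_T\le n$, $a>0$ and $\ell_n\le\log J_p$, so
\begin{align*}
E[S_T]&\le a+n\,P(S_T>a)\\
&\le a+n\bigl[P(G_T)+P(x_0\notin K)+P(x_T\notin K)\bigr].
\end{align*}
Here $P(G_T)\to0$ by Lemma~\ref{lem}. Also $\liminf_TP(x_T\notin K)\le Q(K^c)$, since the Ces\`aro averages of this sequence tend to $Q(K^c)$ by \eqref{ams}. Hence
\[
\iint\ell_n\,dQ\,d\nu\le a+n\bigl[P(x_0\notin K)+Q(K^c)\bigr].
\]
Letting $R\to\infty$ and $a\downarrow C$ shows that the left side is at most $C$. The functions $\ell_n$ are uniformly bounded below and increase to $\log J_p$, so monotone convergence completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Fix $T,\bar u,\bar w$, and write $z_t=\varphi(t,x,\bar u,\bar w)$.

(b) By induction on $t$, the block $z_t^{I_j}$ depends only on $x^{I_1},\dots,x^{I_j}$. The same is then true of $\Phi(x)^{I_j}$. Fix $x^{I_1},\dots,x^{I_{j-1}}$, which fixes those blocks of $z_t$ for all $t$, and consider the map $x^{I_j}\mapsto\Phi(x)^{I_j}$. If $I_j\not\subseteq p$, it is the identity. If $I_j\subseteq p$, it is the composition of the $T$ injective maps $z_t^{I_j}\mapsto z_{t+1}^{I_j}$. Thus $x$ can be recovered from $\Phi(x)$ one block at a time, which proves (S1).

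Both $D\Phi$ and the matrix defining $J_p$ are block triangular. The chain rule therefore gives (S2) with equality:
\[
|\det D\Phi(x)|=\prod_{I_j\subseteq p}\prod_{t<T}J_{I_j}(z_t,\bar w_t)=\prod_{t<T}J_p(z_t,\bar w_t).
\]

(a) Apply (b) with $I_1=[1;N]\setminus p$, omitted if empty, and $I_2=p$. If two distinct points agree outside $p$, then so do their images under $f_w$. By (iii), those images must differ inside $p$, which is the required injectivity.

(c) Let $p=\{i\}$. Then $\det D\Phi(x)=\partial z_T^i/\partial x^i$ is the $(i,i)$ entry of
\[
Df_{\bar w_{T-1}}(z_{T-1})\cdots Df_{\bar w_0}(z_0).
\]
The factors have nonnegative entries, so this entry is at least the product of their $(i,i)$ entries. This is (S2). That product is positive because $p\in\Gamma$. Hence $z_T^i$ is strictly increasing in $x^i$, which gives (S1).
\end{proof}

\section{CONCLUSIONS}

The splitting bound of \cite{split} fails for general groups of coordinates. It holds for groups satisfying (S1) and (S2), and in particular for any $p\in\Gamma$ whose coordinates do not drive the others. For admissible groups, the bound follows from a single volume estimate and the convergence of the averaged one-time distributions, with no need for ergodicity.

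We have shown that neither condition can simply be removed, but not that either is necessary for a particular system. It would be interesting to find a useful replacement for \eqref{bound} when they fail. Example~\ref{ex1} suggests working with minors of the $T$-step Jacobian, and Example~\ref{ex2} suggests subtracting the growth rate of the number of preimages under $\Phi$.

\begin{thebibliography}{99}

\bibitem{split}
N.~Garcia, C.~Kawan, and S.~Y\"uksel, ``Ergodicity of controlled stochastic nonlinear systems under information constraints: Refined bounds via splitting,'' arXiv:2109.01968, 2021.

\bibitem{MT}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd~ed. Cambridge University Press, 2009.

\bibitem{NE}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, pp.~413--436, 2004.

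\bibitem{TM}
S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~7, pp.~1056--1068, 2004.

\bibitem{NEMM}
G.~N. Nair, R.~J. Evans, I.~M. Mareels, and W.~Moran, ``Topological feedback entropy and nonlinear stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~9, pp.~1585--1597, 2004.

\bibitem{CK}
F.~Colonius and C.~Kawan, ``Invariance entropy for control systems,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~3, pp.~1701--1721, 2009.

\bibitem{DK}
A.~Da~Silva and C.~Kawan, ``Invariance entropy of hyperbolic control sets,'' arXiv:1408.2416, 2014.

\bibitem{Y}
S.~Y\"uksel, ``Stationary and ergodic properties of stochastic nonlinear systems controlled over communication channels,'' \emph{SIAM J. Control Optim.}, vol.~54, no.~5, pp.~2844--2871, 2016; arXiv:1506.04013.

\bibitem{KY}
C.~Kawan and S.~Y\"uksel, ``Invariance properties of controlled stochastic nonlinear systems under information constraints,'' \emph{IEEE Trans. Automat. Control}, vol.~66, pp.~4514--4529, 2021; arXiv:1901.02825.

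\bibitem{GKY}
N.~Garcia, C.~Kawan, and S.~Y\"uksel, ``Ergodicity conditions for controlled stochastic nonlinear systems under information constraints: A volume growth approach,'' \emph{SIAM J. Control Optim.}, vol.~59, no.~1, pp.~534--560, 2021; arXiv:1912.06351.

\bibitem{VH}
S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, no.~4, pp.~1147--1157, 1994.

\end{thebibliography}

\end{document}
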